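\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\begin{document}

\title{A short proof of asymptotic normality for location- and scale-free selection between distribution tail models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rodionov's location- and scale-free procedure for choosing between two tail models rests on a central limit theorem, valid under the von Mises condition for every intermediate sequence. We prove this theorem, with unchanged assumptions, from R\'enyi's representation and one consequence of the mean value theorem. The same argument gives the asymptotic normality and consistency of his scale-free statistic. We also show that the consistency theorem stated for the location- and scale-free procedure needs different assumptions, and prove a substitute.
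\end{abstract}

\section{Introduction}

Many tail models used in statistics of extremes, such as the Weibull-type and lognormal ones, share the extreme value index $0$, so the value of this index does not separate them. One can instead fix a cdf $F_0$ whose tail lies between the two models and ask whether the largest observations are more or less spread out than $F_0$ predicts. Rodionov \cite{R} proposed two statistics for this purpose, a scale-free statistic $\tilde R_{k,n}$ and a location- and scale-free statistic $\widehat R_{k,n}$. His main theorem gives the limit law of $\widehat R_{k,n}$ under $F_0$, and hence the critical value of the procedure. The purpose of this article is to give a short and complete proof of it.

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an i.i.d.\ sample. For a cdf $F$ let $u_F(s)=\inf\{x:F(x)\ge 1-1/s\}$, and put
\[
u_0=u_{F_0},\qquad Q(x)=u_0(e^x),\qquad \Lambda(y)=-\ln(1-F_0(y)).
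\]
The von Mises condition says exactly that $(\ln Q')'$ has a finite limit. A small shift of the argument therefore multiplies \emph{all} increments of $Q$ in the tail by the same factor, up to a relative error of smaller order than the shift. This factor cancels in a ratio of increments, so the random threshold $X_{(n-k)}$ may be replaced by a deterministic one. A first-order expansion then expresses $\widehat R_{k,n}$ through two independent sums of independent exponential variables.

Section \ref{earlier} describes the existing proof and the origin of our tools. Section \ref{results} contains the statements, the main one being Theorem \ref{T3}. The proofs are collected in Section \ref{proofs}; that of Theorem \ref{T3} consists of Sections \ref{prelim} and \ref{proofT3} alone.

\section{Earlier work}\label{earlier}

Both statistics are invariant versions of
\[
R_{k,n}=\frac1k\sum_{i=n-k+1}^n\big(\Lambda(X_{(i)})-\Lambda(X_{(n-k)})\big),
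\]
an analogue of the Hill estimator \cite{hill} studied in \cite{R1}; for scale-invariant tests see also \cite{KR}. Under $F_0$, the statistic $R_{k,n}$ is an average of $k$ independent standard exponential variables. The difficulty is to control the effect of the random normalization to within $o_P(k^{-1/2})$, with no rate of convergence in the von Mises condition.

The only proof known to us is that of \cite{R}. (Statement numbers and all our comments refer to its arXiv version.) It conditions on $X_{(n-k)}$ and $X_{(n-2k)}$ and writes the conditional mean of $\widehat R_{k,n}-R_{k,n}$ as an integral. It then derives a bivariate Smirnov lemma and applies the delta method to this integral, which depends on $n$. The limit of the resulting variance is computed in a supplement, separately for $\gamma>0$ and $\gamma=0$. The conditional variance requires a second-order delta method, which is written out for $\tilde R_{k,n}$ only, and the justification of the delta method for functions depending on $n$ is omitted as technical. The proof below needs none of these steps and treats all $\gamma$ at once.

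Our tools are classical. Combining the function $Q$ with R\'enyi's representation \cite{renyi} and a von Mises condition is a familiar way to study the Hill estimator; see Boucheron and Thomas \cite[Section 2.1]{BT}. Inequality \eqref{key} below is a bound of Potter type for $Q'$, cf.\ \cite{dehaan}. The independence of $R_{k,n}$ and $(X_{(n-k)},X_{(n-2k)})$ is used in the last step of \cite{R}, as it is in ours. The simplification comes from the shift relation \eqref{shift} and from Lemma \ref{L}, which work with the summands themselves instead of their conditional moments.

\section{Asymptotic results}\label{results}

As in \cite{R}, every cdf is assumed continuous with infinite right endpoint. Throughout, $k=k(n)$ is an \emph{intermediate} sequence of integers, that is, $k\to\infty$ and $k/n\to0$ as $n\to\infty$.

\subsection{The von Mises condition and the $C$-condition}

\begin{condition}\label{vM}
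For some $\gamma\in\mathbb R$,
\[
\lim_{y\to\infty}\frac{(1-F_0(y))F_0''(y)}{(F_0'(y))^2}=-\gamma-1 .
\]
\end{condition}

The next notion, taken from \cite{R}, is needed only for the results on consistency.

\begin{definition}
Let $\delta\ge0$. The condition $C_\delta(H,G)$ holds for cdfs $H$ and $G$ if there is $s_0$ such that
\begin{equation}\label{C}
\frac{u_H(c^{1+\delta}s)}{u_H(s)}\le\frac{u_G(cs)}{u_G(s)},\qquad s>s_0,\ c>1.
\end{equation}
\end{definition}

\subsection{Scale-free model selection}

The scale-free statistic is
\[
\tilde R_{k,n}=\ln\frac kn+\frac1k\sum_{i=n-k+1}^n\Lambda\Big(u_0(n/k)\frac{X_{(i)}}{X_{(n-k)}}\Big).
\]
The following two results are Theorems 2 and 3 of \cite{R}.

\begin{theorem}\label{T1}
If the sample has cdf $F_0$ and Condition \ref{vM} holds, then
$\sqrt k(\tilde R_{k,n}-1)\xrightarrow{d}N(0,1)$.
\end{theorem}

\begin{theorem}\label{T2}
Let the sample have cdf $F_1$, let $F_0$ satisfy Condition \ref{vM}, and let $\delta>0$. Then $\sqrt k(\tilde R_{k,n}-1)$ tends in probability to $+\infty$ under $C_\delta(F_0,F_1)$, and to $-\infty$ under $C_\delta(F_1,F_0)$.
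\end{theorem}

\subsection{Location- and scale-free model selection}

The location- and scale-free statistic is
\[
\widehat R_{k,n}=\ln\frac kn+\frac1k\sum_{i=n-k+1}^n\Lambda\Big(u_0(n/k)+\frac{X_{(i)}-X_{(n-k)}}{X_{(n-k)}-X_{(n-2k)}}\big(u_0(n/k)-u_0(n/(2k))\big)\Big).
\]
We now state the main theorem, which is Theorem 5 of \cite{R}.

\begin{theorem}\label{T3}
If the sample has cdf $F_0$ and Condition \ref{vM} holds, then for every intermediate sequence $k$,
\[
\sqrt k(\widehat R_{k,n}-1)\xrightarrow{d}N(0,\sigma^2(\gamma)),\qquad
\sigma^2(\gamma)=1+\frac{\gamma^2}{2(\gamma+1)^2(2^\gamma-1)^2}.
\]
Here and below $\gamma/(2^\gamma-1)$ means $1/\ln2$ when $\gamma=0$.
\end{theorem}

Theorem 6 of \cite{R} asserts that Theorem \ref{T2} holds for $\widehat R_{k,n}$ as well. In that generality the assertion is false.

\begin{example}\label{E}
Let $F_0(x)=1-e^{-x}$ and $F_1(x)=1-\exp(-x^{1/\theta})$ for $x>0$, and let $k=\lfloor\ln n\rfloor$. Then $C_1(F_0,F_1)$ holds if $\theta=2$, and $C_1(F_1,F_0)$ holds if $\theta=1/2$. In both cases a sample from $F_1$ satisfies $\sqrt k(\widehat R_{k,n}-1)\xrightarrow{d}N(0,\sigma^2(0))$.
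\end{example}

The reason is that $C_\delta(F_0,F_1)$ enlarges both $X_{(i)}/X_{(n-k)}-1$ and $1-X_{(n-2k)}/X_{(n-k)}$, whereas $\widehat R_{k,n}$ depends on their ratio. Consistency does hold under the following assumptions. Write $Q_1(x)=u_{F_1}(e^x)$.

\begin{proposition}\label{P}
Let $F_0$ satisfy Condition \ref{vM}, and let the sample have a cdf $F_1$ that is twice differentiable with $F_1'>0$ near infinity. Put $r=Q_1'/Q'$ and $I_n=[\ln(n/k)-2,\,2\ln n]$. Then $\sqrt k(\widehat R_{k,n}-1)$ tends in probability to $+\infty$ if $\sqrt k\inf_{I_n}(\ln r)'\to+\infty$, and to $-\infty$ if $\sqrt k\sup_{I_n}(\ln r)'\to-\infty$.
\end{proposition}

For the distributions of Example \ref{E} we have $(\ln r)'(x)=(\theta-1)/x$, so the procedure is consistent when $\sqrt k/\ln n\to\infty$. A similar restriction on $k$ appears for $R_{k,n}$ and close tails in \cite[Theorem 3]{R1}.

\section{Proofs}\label{proofs}

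We write $t=\ln(n/k)$ and take $n$ large. A bar denotes the average over $i=1,\dots,k$. All $o_P$ and $O_P$ terms that depend on $i$ are uniform in $i$.

\subsection{Auxiliary results}\label{prelim}

\paragraph{The von Mises condition.}
Condition \ref{vM} presupposes that $F_0''$ exists and $F_0'>0$ near infinity. There $Q$ is the inverse of $\Lambda$, and with $y=Q(x)$,
\[
Q'(x)=\frac{1-F_0(y)}{F_0'(y)},\qquad
(\ln Q')'(x)=-1-\frac{(1-F_0(y))F_0''(y)}{(F_0'(y))^2}\to\gamma,\quad x\to\infty .
\]
We have $\gamma\ge0$, since otherwise $Q'$ would decay exponentially and $Q$ would be bounded above. Put $\varepsilon_n=\sup_{x\ge t-2}|(\ln Q')'(x)-\gamma|$, so that $\varepsilon_n\to0$. By the mean value theorem,
\begin{equation}\label{key}
e^{\gamma h-\varepsilon_n|h|}\le\frac{Q'(x+h)}{Q'(x)}\le e^{\gamma h+\varepsilon_n|h|},\qquad x,\,x+h\ge t-2 .
\end{equation}

\paragraph{Exponential representation.}
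A sample from $F_0$ can be realized as $X_i=Q(\xi_i)$ with $\xi_i$ i.i.d.\ standard exponential; for a sample from $F_1$, replace $Q$ by $Q_1$. R\'enyi's representation \cite{renyi} states that the variables $Z_j=j(\xi_{(n-j+1)}-\xi_{(n-j)})$, $1\le j\le n$, where $\xi_{(0)}=0$, are again i.i.d.\ standard exponential. Set
\[
T=\xi_{(n-k)}=\sum_{j=k+1}^n\frac{Z_j}{j},\qquad
D=\xi_{(n-k)}-\xi_{(n-2k)}=\sum_{j=k+1}^{2k}\frac{Z_j}{j}.
\]
The $k$ excesses over $T$ are built from $Z_1,\dots,Z_k$ in the same way as an ordered exponential sample of size $k$. Thus the $k$ largest $\xi_i$, listed in random order, are $T+E_1,\dots,T+E_k$, where the $E_i$ are i.i.d.\ standard exponential and independent of $(T,D)$.

The sum $T$ has mean $t+O(1/k)$ and variance at most $1/k$. The sum $D$ has mean $\ln2+O(1/k)$ and variance $\sim1/(2k)$, and the third absolute central moments of its terms add up to $O(k^{-2})$. Chebyshev's inequality and Lyapunov's central limit theorem give
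\begin{equation}\label{TD}
T-t=O_P(k^{-1/2}),\qquad \sqrt k(D-\ln2)\xrightarrow{d}N(0,1/2).
\end{equation}
From now on we work on the event $\{|T-t|\le1,\ D\le1,\ \max_iE_i\le2\ln k\}$, whose probability tends to $1$.

\paragraph{Shifting the threshold.}
Take $x=t+s$ and $h=T-t$ in \eqref{key}, multiply by $Q'(t+s)$, and integrate over $s$ between $0$ and $v$. Since $\varepsilon_n|T-t|=o_P(k^{-1/2})$, we get, uniformly in $v\ge-1$,
\begin{equation}\label{shift}
Q(T+v)-Q(T)=e^{\gamma(T-t)}\big(Q(t+v)-Q(t)\big)\big(1+o_P(k^{-1/2})\big).
\end{equation}

\paragraph{Linearization.}
The next lemma gives the effect of a small rescaling of the excesses. Theorems \ref{T1} and \ref{T3} use only the case $\lambda=1$.

\begin{lemma}\label{L}
Fix $\lambda>0$ and put $V_i=\lambda E_i$. Let $Y_1,\dots,Y_k\ge0$ and $\eta=O_P(k^{-1/2})$ be random variables such that
\begin{equation}\label{hyp}
Q(t+Y_i)-Q(t)=\big(1+\eta+o_P(k^{-1/2})\big)\big(Q(t+V_i)-Q(t)\big).
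\end{equation}
Then
\[
\overline Y=\lambda\overline E+\frac{\lambda}{1+\lambda\gamma}\,\eta+o_P(k^{-1/2}).
\]
\end{lemma}

\begin{proof}
Subtract $Q(t+V_i)-Q(t)$ from both sides of \eqref{hyp} and divide by $Q'(t+V_i)$:
\begin{equation}\label{lin}
\int_0^{Y_i-V_i}\frac{Q'(t+V_i+s)}{Q'(t+V_i)}\,ds=\big(\eta+o_P(k^{-1/2})\big)W_i,
\qquad W_i:=\int_0^{V_i}\frac{Q'(t+V_i-s)}{Q'(t+V_i)}\,ds .
\end{equation}
All arguments of $Q'$ here are at least $t$, so \eqref{key} applies.

As $\gamma\ge0$, we have $0\le W_i\le V_ie^{\varepsilon_nV_i}\le2\lambda k^{2\lambda\varepsilon_n}\ln k=o(\sqrt k)$. Hence the right-hand side of the equation in \eqref{lin} is $o_P(1)$. Its left-hand side has absolute value at least $e^{-\gamma-\varepsilon_n}\min(|Y_i-V_i|,1)$, so $\max_i|Y_i-V_i|\xrightarrow{P}0$. By \eqref{key} the integrand on the left is then $1+o_P(1)$, and therefore
\begin{equation}\label{lin2}
Y_i-V_i=\big(\eta+o_P(k^{-1/2})\big)W_i .
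\end{equation}
Again by \eqref{key},
\[
\Big|W_i-\int_0^{V_i}e^{-\gamma s}\,ds\Big|\le V_i\big(e^{\varepsilon_nV_i}-1\big),
\]
and this bound has mean $\lambda(1-\lambda\varepsilon_n)^{-2}-\lambda\to0$. By Markov's inequality and the law of large numbers,
\[
\overline W\xrightarrow{P}\mathbb E\int_0^{V_1}e^{-\gamma s}\,ds=\int_0^\infty e^{-\gamma s}e^{-s/\lambda}\,ds=\frac{\lambda}{1+\lambda\gamma}.
\]
Averaging \eqref{lin2} over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

For fixed $\lambda>0$ define $Y_i\ge0$ by $Q(t+Y_i)/Q(t)=Q(T+\lambda E_i)/Q(T)$, and let $S(\lambda)=\overline Y$. Then
\[
Q(t+Y_i)-Q(t)=\frac{Q(t)}{Q(T)}\big(Q(T+\lambda E_i)-Q(T)\big).
\]
Since $Q\to\infty$ and $Q''/Q'\to\gamma$, L'H\^opital's rule gives $(\ln Q)'\to\gamma$. By the mean value theorem and \eqref{TD}, $Q(t)/Q(T)=e^{-\gamma(T-t)}(1+o_P(k^{-1/2}))$. This cancels the exponential factor in \eqref{shift}, so \eqref{hyp} holds with $\eta=0$, and
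\begin{equation}\label{S}
S(\lambda)=\lambda\overline E+o_P(k^{-1/2}).
\end{equation}
Under $F_0$ we have $\tilde R_{k,n}=S(1)$, and the central limit theorem for $\overline E$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{T2}}

Under $C_\delta(F_0,F_1)$, take $s=e^T$ and $c=e^{E_i}$ in \eqref{C}. With $\lambda=1+\delta$ this gives
\[
\frac{Q_1(T+E_i)}{Q_1(T)}\ge\frac{Q(T+\lambda E_i)}{Q(T)} .
\]
As $\Lambda$ is nondecreasing, $\tilde R_{k,n}\ge S(\lambda)$, and $S(\lambda)\xrightarrow{P}\lambda>1$ by \eqref{S}. Under $C_\delta(F_1,F_0)$, take $\lambda=1/(1+\delta)$ and $c=e^{\lambda E_i}$. The displayed inequality is then reversed, so $\tilde R_{k,n}\le S(\lambda)\xrightarrow{P}\lambda<1$. \qed

\subsection{Proof of Theorem \ref{T3}}\label{proofT3}

By definition $\widehat R_{k,n}=\overline Y$, where $Y_i\ge0$ is now given by
\begin{equation}\label{Yhat}
Q(t+Y_i)-Q(t)=\frac{Q(T+E_i)-Q(T)}{Q(T)-Q(T-D)}\big(Q(t)-Q(t-\ln2)\big).
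\end{equation}
Apply \eqref{shift} to the numerator with $v=E_i$ and to the denominator with $v=-D$. The factor $e^{\gamma(T-t)}$ cancels, and we obtain \eqref{hyp} with $\lambda=1$ and
\[
\eta=\frac{Q(t)-Q(t-\ln2)}{Q(t)-Q(t-D)}-1=-\frac{\int_{\ln2}^DQ'(t-s)\,ds}{\int_0^DQ'(t-s)\,ds}.
\]
By \eqref{key}, $Q'(t-s)/Q'(t)\to e^{-\gamma s}$ uniformly in $s\in[0,1]$. Hence, by \eqref{TD},
\[
\eta=-(D-\ln2)\bigg(\frac{2^{-\gamma}}{\int_0^{\ln2}e^{-\gamma s}\,ds}+o_P(1)\bigg)
=-\frac{\gamma}{2^\gamma-1}(D-\ln2)+o_P(k^{-1/2}).
\]
In particular $\eta=O_P(k^{-1/2})$, and Lemma \ref{L} yields
\[
\sqrt k(\widehat R_{k,n}-1)=\sqrt k(\overline E-1)-\frac{\gamma}{(\gamma+1)(2^\gamma-1)}\,\sqrt k(D-\ln2)+o_P(1).
\]
The variables $\sqrt k(\overline E-1)$ and $\sqrt k(D-\ln2)$ are independent, with limit laws $N(0,1)$ and $N(0,1/2)$. The limit is therefore $N(0,\sigma^2(\gamma))$. \qed

\subsection{Proof of Example \ref{E}}

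Here $Q(x)=x$, $\gamma=0$ and $Q_1(x)=x^\theta$. With $s=e^x$ and $c=e^h$, both $C$-conditions reduce to the true inequality $1+2h/x\le(1+h/x)^2$. By the mean value theorem,
\[
\widehat R_{k,n}=\frac{\ln2}{k}\sum_{i=1}^k\frac{(T+E_i)^\theta-T^\theta}{T^\theta-(T-D)^\theta}
=\frac{\ln2}{k}\sum_{i=1}^k\frac{E_i}{D}\Big(\frac{a_i}{b}\Big)^{\theta-1}
\]
for some $a_i\in[T,T+E_i]$ and $b\in[T-D,T]$. Since $t\sim k$, we have $a_i/b=1+O_P((\ln k)/t)=1+o_P(k^{-1/2})$. Thus $\widehat R_{k,n}=\overline E\,(\ln2)/D+o_P(k^{-1/2})$. The leading term is exactly the value of the statistic under $F_0$, that is, for $\theta=1$, and Theorem \ref{T3} applies to it. \qed

\subsection{Proof of Proposition \ref{P}}

Consider the first case and fix $M>0$. For large $n$ we have $(\ln r)'\ge M/\sqrt k$ on $I_n$. Since $P(\xi_{(n)}>2\ln n)\le1/n$, we may assume that $I_n$ contains $T-D$ and all $T+E_i$. Then $r(T+s)\ge r(T)$ for $0\le s\le E_i$, and $r(T-s)\le r(T)e^{-Ms/\sqrt k}$ for $0\le s\le D$. Integrating $Q_1'=rQ'$, we get
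\begin{align*}
\frac{Q_1(T+E_i)-Q_1(T)}{Q_1(T)-Q_1(T-D)}
&\ge\frac{Q(T+E_i)-Q(T)}{\int_0^De^{-Ms/\sqrt k}\,Q'(T-s)\,ds}\\
&=\frac{Q(T+E_i)-Q(T)}{Q(T)-Q(T-D)}\Big(1+\frac{mM+o_P(1)}{\sqrt k}\Big),
\end{align*}
where $m=\int_0^{\ln2}se^{-\gamma s}ds\big/\int_0^{\ln2}e^{-\gamma s}ds>0$. The equality follows from \eqref{key}, \eqref{TD} and the expansion $e^{-Ms/\sqrt k}=1-Ms/\sqrt k+O(1/k)$.

Inserting the last factor into \eqref{Yhat} replaces $\eta$ by $\eta+mM/\sqrt k$ in Section \ref{proofT3}. As $\Lambda$ is nondecreasing, $\sqrt k(\widehat R_{k,n}-1)$ is bounded below, with probability tending to $1$, by a variable with limit law $N\big(mM/(1+\gamma),\sigma^2(\gamma)\big)$. Since $M$ is arbitrary, the first claim follows. For the second, take $M<0$ and reverse the inequalities for $r$ and for the ratio. \qed

\end{document}
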